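# Sparsity-Sensitive Distributed Mean Estimation When the Clients Do Not Know the Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed mean estimation when the inputs are sparse in an orthonormal basis that the clients do not know. For $n$ vectors in $\mathbb R^d$ with Hoyer sparseness $s$ in a known basis, Huang, Huang, Wang and Yi showed that the cost is $\Theta(nds\log(2/s))$ bits. We show that the same cost is achievable when only the server knows the basis, and that this requires feedback. With $R$ rounds, our protocol pays an extra factor $\min(n,1/s)^{1/(2^{R+1}-2)}$. In sufficiently high dimension, this is optimal for every $R$, up to a universal constant. We also determine the one-round cost for every sparseness. For $n\ge 1/s$ it is $\Theta(nd\sqrt s)$, and it is still $\Theta(nds\log^2(2/s))$ if each individual vector is sparse. If nobody knows the basis, the $R$-round upper bound holds with an additive term independent of $n$.

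## 1 Introduction

In *distributed mean estimation* (DME), $n$ clients hold vectors $X_1,\dots,X_n\in\mathbb R^d$, and a server wants to estimate their mean using few bits. Gradient aggregation is the standard example. Huang et al. [1] proved that the cost is governed by Hoyer's sparseness, a normalized ratio between the $\ell_1$ and $\ell_2$ norms of the input.

The task is invariant under rotations, but sparseness is not. Vectors that look dense to the clients may be sparse in another basis, such as one that the server has learned from earlier data. Describing this basis takes about $d^2$ bits per client, which is more than the vectors themselves take. So we ask: *do the clients need to know the basis?*

For recovering one sparse vector, compressed sensing says that they do not. We show that for averaging, the answer depends on the number of rounds.

### 1.1 Problem definition and notation

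Client $i$ holds $X_i$, and the server holds an orthogonal matrix $U$. Let $F_1=\sum_i\|U^\top X_i\|_1$ and $F_2=\sum_i\|X_i\|_2^2$. Following [1], the sparseness is $F_1^2/(ndF_2)$ and the target mean square error (MSE) is $F_2/n^2$.

All parties know a bound on $F_2$, which we scale to $n$, and a sparseness parameter $s\in[1/d,1]$. Put $k=ds$. An input is *admissible* if
$$F_2\le n,\qquad F_1\le n\sqrt k .$$
It is *locally admissible* if $\|X_i\|_2\le1$ and $\|U^\top X_i\|_1\le\sqrt k$ for every $i$. The required MSE is $1/n$. Equivalently, the server must estimate $S=\sum_iX_i$ with $\mathsf E\|\hat S-S\|_2^2\le n$.

In each of $R$ rounds, the clients send messages to the server. After every round but the last, the server replies to each client. Randomness is shared. Each message comes from a prefix-free set determined by the shared randomness and the earlier messages on the same link. The cost is the worst-case expected number of bits, in both directions.

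Let $\mathcal C_R$ be the optimal cost on admissible inputs, and $\mathcal C_1^{\rm loc}$ the optimal one-round cost on locally admissible inputs. We write
$$N=\min(n,1/s),\qquad \beta_R=\frac1{2^{R+1}-2}.$$
Logarithms are binary, unmarked norms are Euclidean, and all implied constants are universal.

### 1.2 Previous results

Without using sparsity, $O(nd)$ bits suffice [2]. In a known basis, [1] achieves $O(nds\log(2/s))$ bits, up to lower-order terms, and proves a matching lower bound. Sparsification in other decompositions [3] and recent codes for sparse aggregation [4] also require the clients to know the representation.

Compressed sensing encoders do not depend on the basis [5]. About $K\log(2d/K)$ measurements recover $X_i$ with error $O(\|U^\top X_i\|_1/\sqrt K)$. These errors need not cancel across clients, so a black-box application needs $K\approx\min(nk,d)$ and loses a factor $N$. Sequential stopping rules [6] and unknown dictionaries [7] have been studied for recovering individual signals.

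DME with side information at the server is treated in [8, 9], where the side information is a nearby point. Interaction is known to help in estimating a distribution's mean that is sparse in a known basis [10]. We know of no earlier trade-off between rounds and bits for the problem above.

Our lower bounds are closest in technique to that of Klartag and Regev [11] for the vector-in-subspace problem. Like them, we use hypercontractivity to show that a hidden random set samples every large set accurately.

### 1.3 Our contributions

First, we give an $R$-round protocol of cost $O(nds\log(2/s)N^{\beta_R})$. With $\log\log(2N)+O(1)$ rounds it matches [1], although the clients never receive the basis. If the server does not know the basis either, the extra cost is independent of $n$. So with many clients, the bound of [1] holds with $s$ measured in the *best* basis.

Secondly, we prove lower bounds for arbitrary protocols, including biased ones. For $n$ above an absolute constant, we obtain the following tight bounds.

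| Setting | Range | Optimal cost |
|---|---|---|
| $R\ge\log\log(2N)$ rounds | all $s$ | $\Theta(nds\log\frac2s)$ |
| any number $R$ of rounds | $nk\le d^{1/10}$ | $\Theta(nds\log\frac2s\cdot n^{1/(2^{R+1}-2)})$ |
| one round | all $s$ | $\Theta(nds\sqrt N\log\frac2{Ns})$ |
| one round, locally admissible | $n\ge1/s$ | $\Theta(nds\log^2\frac2s)$ |

In high dimension, one, two and three rounds thus pay factors $n^{1/2}$, $n^{1/6}$ and $n^{1/14}$. For intermediate $R$ and $nk\gg d^{1/10}$, our bounds do not match in general. The results are information-theoretic: the server uses exhaustive search, and we report no experiments.

## 2 Basis-Oblivious DME Protocol

**Overview of our techniques.** The protocol of [1] rounds each coordinate at random to a multiple of $1/\sqrt k$. A client without $U$ cannot do this. Instead, the server searches for approximations $y_j$ that are about as accurate as rounding with step
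$$\tau_j=2^{-j}/\sqrt k,\qquad j=0,1,\dots$$
We remove their bias by sampling the increment $y_j-y_{j-1}$ with probability $2^{-j}$. This is the debiasing method of Rhee and Glynn [12]; see [13] for a related use in gradient compression.

The difficulty is that nobody knows how many bits $y_j$ needs. However, a failed search shows that the vector has a heavy tail. That client then accounts for a large part of $F_1$, which pays for a larger search in the next round.

Fix a client with vector $x$, and let $z=U^\top x$. Let $\rho$ be the least power of two with $\rho\ge\max(1,\|x\|)$. Summing over clients gives $\sum_i\rho_i^2\le5n$ and $\sum_i\rho_i\le3n$.

**Searching a list.** We use the periodic one-bit hash of Boufounos [14].

---
**Algorithm 1** Search

**input** The client has $x$. The server has a list of at most $2^h$ points. Both know $h,\delta,\eta$.

1. Draw $m=\lceil128\ln(2^h/\eta)\rceil$ independent functions $\chi(v)=\lfloor\langle g,v\rangle/(8\delta)+\zeta\rfloor\bmod2$, with $g\sim N(0,I)$ and $\zeta$ uniform on $[0,1]$.
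2. The client sends the $m$ hash values of $x$.
3. The server returns a list point whose hash values differ from these in at most $3m/16$ places, if there is one.

---

**Lemma 2.1.** *With probability at least $1-\eta$ the search is correct, in the following sense. It returns a point if some list point is within $\delta$ of $x$, and any returned point is within $8\delta$ of $x$.*

This lemma and the next are proved in the supplementary.

**Testing a tail.** For $K\ge1$, let $\sigma(K)$ be the distance from $z$ to the vectors with at most $K$ non-zero entries. Every entry outside the largest $\lfloor K\rfloor$ has magnitude at most $\|z\|_1/K$, so $\sigma(K)\le\|z\|_1/\sqrt K$. For $0<K<1$, put $\sigma(K)=\rho$.

For $1\le K\le G\le4d$, let $\mathsf{Test}(j,K,G)$ be Algorithm 1 with $\delta=2\tau_j\sqrt G$ and $\eta=16^{-j}(4d)^{-4}$. Its list is a $\tau_j\sqrt G$-net of $\{Uv:\|v\|_0\le K,\ \|v\|\le\rho\}$. The test *passes* if it returns a point. A correct test has two properties.

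- **(T1)** It passes if $\sigma(K)\le\tau_j\sqrt G$.
- **(T2)** If it returns $y$, then $\sigma(K)\le\|y-x\|\le16\tau_j\sqrt G$.

With $K'=\min(\lfloor K\rfloor,d)$, the net needs at most $\binom d{K'}(1+2\rho2^j\sqrt{k/K})^{K'}$ points, a bound known to the client. So the test costs $O(\psi_j(K))$ bits, where
$$\psi_j(K)=K\log\Big(1+\frac{d+\rho^24^jk}K\Big).$$
Here $\log(1/\eta)=O(\psi_j(1))$ is absorbed because $\psi_j$ is increasing.

Let $\mathbb G=\{4^ak:a\in\mathbb Z\}$. For $Q\ge1$, let $\Gamma_j(Q)$ be the least $G\in\mathbb G$ with $\sigma(G/Q)\le\tau_j\sqrt G$.

**Lemma 2.2.** $\sum_{j\ge0}2^{-j}\Gamma_j(Q)=O\big(\sqrt{kQ}\,(\|z\|_1+\rho)\big)$.

### 2.1 The Protocol

We may assume $R\le1+\lceil\log\log(2N)\rceil$, since $N^{\beta_R}\le2$ at that value. Put $\Phi=N^{\beta_R}$ and $Q_r=4^{R-r}\Phi^{2^{R-r+1}-2}$. Then
$$Q_1\ge\frac{\sqrt N}\Phi,\qquad \frac{\sqrt{Q_{r-1}}}{Q_r}=2^{1-(R-r)}\Phi,\qquad Q_R=1.\tag1$$
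Let $D$ be the least element of $\mathbb G$ with $D\ge\min(d,2^{14}nk)$. Then $D=\Theta(Nk)$ and $D<4d$. Each client runs the following steps with independent shared randomness.

**1. (Initialization)** Draw independent bits $\omega_j$ with $\Pr[\omega_j=1]=2^{-j}$. Level $j$ is *active* if $\omega_{j'}=1$ for some $j'\ge j$. Set $G_{j,0}=\min(D,\rho^24^jk)$. The client's first message begins with $\log\rho$ in unary.

**2. (Testing)** In round $r$, run $\mathsf{Test}(j,G/Q_r,G)$ for every active $j$ and every $G\in\mathbb G$ with $Q_r\le G\le G_{j,r-1}$.

**3. (Feedback)** At each active level, let $G^*$ be the least $G$ that passed, or $\infty$ if none did. Set $G_{j,r}=\min(G_{j,r-1},256G^*)$. If $r<R$, the server reports the outcomes with one bit per test.

**4. (Decoding)** Let $y_j$ be the point returned by the least passing test of round $R$. If there is none, call level $j$ *lost* and put $y_j=0$. If $D<d$, let $j^*$ be the first lost level. If $D\ge d$ or no level is lost, let $j^*=\infty$. With $y_{-1}=0$, the estimate of $x$ is
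$$\hat x=\sum_{j<j^*}2^j\omega_j(y_j-y_{j-1}).$$
The server adds these estimates over all clients.

For the analysis, imagine that every level is run. This does not change $\hat x$. Call a level *good* if all its possible tests are correct. There are at most $(4d)^2$ of them, so level $j$ is bad with probability at most $16^{-j}(4d)^{-2}$.

**Lemma 2.3.** *At a good level $j$, we have $G_{j,r}\le256\Gamma_j(Q_r)$ for all $r\ge1$. If a good level is lost, then $\sigma(D)>\tau_j\sqrt D$.*

*Proof.* Let $\Gamma=\Gamma_j(Q_r)$. The first claim is clear if $\Gamma\ge G_{j,r-1}$. Otherwise $\tau_j\sqrt\Gamma<\rho$, which forces $\Gamma/Q_r\ge1$. The test with $G=\Gamma$ is therefore run, and it passes by (T1).

For the second claim, every $G=G_{j,r}$ satisfies $G=D$ or $\sigma(G)\le\tau_j\sqrt G$. This holds for $r=0$, and (T2) shows that it holds for $256G^*$. Round $R$ includes the test with $K=G=G_{j,R-1}$, so the claim follows from (T1). $\square$

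**Variance.** If $j<j^*$ and level $j$ is good, it is not lost. (For $D\ge d$, use $\sigma(D)=0$.) By (T2) and Lemma 2.3,
$$e_j:=\mathsf E\big[\|y_j-x\|^2\mathbf 1_{j<j^*}\big]=O\big(\tau_j^2\Gamma_j(1)+16^{-j}\rho^2\big).$$
Lemma 2.2 gives $\sum_j2^je_j=O(\|z\|_1/\sqrt k+\rho^2)$. In particular, $y_j\to x$ almost surely on the event $j^*=\infty$.

Condition on the hash functions. The mean $\bar y$ of $\hat x$ is then $y_{j^*-1}$, or $x$ if $j^*=\infty$. Its variance is at most $\sum_{j<j^*}2^j\|y_j-y_{j-1}\|^2$. Since $\|\bar y\|\le\rho$,
$$\mathsf E\|\hat x-\mathsf E\hat x\|^2=O\big(\|z\|_1/\sqrt k+\rho^2\big).\tag2$$
These variances sum to $O(n)$. Averaging $O(1)$ parallel copies makes the total at most $3n/4$.

**Bias.** If $D\ge d$, the estimate is unbiased. Otherwise $d>D\ge2^{14}nk$. Suppose all levels are good and $j^*<\infty$. Lemma 2.3 gives $\tau_{j^*}\sqrt D<\sigma(D)$. Since $\tau_0\sqrt D>\sqrt n\ge\|x\|$, we have $j^*\ge1$, and so
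$$\|\bar y-x\|\le16\tau_{j^*-1}\sqrt D\le32\|z\|_1/\sqrt D.$$
Some level is bad with probability at most $1/(8d^2)$. The total bias is therefore at most $\sqrt n/4+3n/(4d^2)\le\sqrt n/2$. Hence $\mathsf E\|\hat S-S\|^2\le n$.

**Communication.** For $K\le4d$ we have $\sum_{a\ge0}\psi_j(4^{-a}K)=O(\psi_j(K))$. Level $j$ is active with probability at most $2^{1-j}$, independently of the hash functions. So the expected cost of round $r$ is
$$O\Big(\sum_j2^{-j}\,\mathsf E\,\psi_j(G_{j,r-1}/Q_r)\Big).\tag3$$
Using $1+v\le(1+sv)/s$ and then $K\le4d$, we get
$$\psi_j(K)\le K\log\tfrac1s+4d\log\big(1+s+(\rho2^js)^2\big).\tag4$$
The second term contributes $O(\rho ds)=O(\rho k)$ per round, and $R=O(\log(2/s))$.

For the first term, $\sum_j2^{-j}G_{j,0}=O(\rho\sqrt{kD})=O(\rho k\sqrt N)$. For $r\ge2$, Lemmas 2.2 and 2.3 give
$$\sum_j2^{-j}\,\mathsf EG_{j,r-1}=O\big(\sqrt{kQ_{r-1}}\,(\|z\|_1+\rho)\big),$$
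since bad levels contribute only $O(1)$. We divide by $Q_r$ and sum over $r$ using (1). The cost of this client is
$$O\big(\Phi\log\tfrac2s\cdot(\sqrt k\,\|z\|_1+\rho k)\big).\tag5$$

For $R=1$ we can evaluate (3) directly. With $u_j=\rho2^j\sqrt{k/D}$, it is
$$O\Big(\rho\sqrt{kD}\sum_j\min(u_j,1/u_j)\big(\log(2+d/D)+|\log u_j|\big)\Big)=O\Big(\rho k\sqrt N\log\frac2{Ns}\Big).$$

On locally admissible inputs we can start from $G_{j,0}=\min(D,4^{\lceil j/2\rceil}k)$. Lemma 2.3 still holds, because $\sigma(G)\le\sqrt{k/G}\le\tau_j\sqrt G$ for $G\ge2^jk$. Now $\sum_j2^{-j}G_{j,0}=O(k\log(2N))$, and we apply (3) and (4). Summing each of these three bounds over the clients proves the following theorem.

**Theorem 2.4.** *For all $n,d,s$ and $R$,*
$$\mathcal C_R=O\big(nds\log\tfrac2s\cdot N^{\beta_R}\big),\quad \mathcal C_1=O\big(nds\sqrt N\log\tfrac2{Ns}\big),\quad \mathcal C_1^{\rm loc}=O\big(nds\log\tfrac2s\log(2N)\big).$$

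The first messages do not depend on $U$, so the server can learn a basis during round one. The details are in the supplementary.

**Corollary 2.5.** *Suppose the input is admissible for some $U$ that no party knows. Then MSE $1/n$ is achievable in $R$ rounds with $O\big(nds\log\frac2s\cdot N^{\beta_R}+d^3s^{-1/2}\log^2\frac2s\big)$ bits.*

## 3 Lower Bound

**Theorem 3.1.** *There is an absolute constant $n_0$ such that the following hold for $n\ge n_0$.*

*(a) $\mathcal C_R=\Omega(nds\log\frac2s)$ for every $R$.*

*(b) $\mathcal C_1=\Omega(nds\sqrt N\log\frac2{Ns})$.*

*(c) $\mathcal C_R=\Omega(nds\log\frac2s\cdot M^{\beta_R})$ for every $R$, where $M=\min(n,d^{1/10}/k)$.*

*(d) $\mathcal C_1^{\rm loc}=\Omega(nds\log^2\frac2s)$ if $n\ge1/s$.*

Part (a) is the lower bound of [1], with a different constant in the MSE. We include it because it follows from the proof of (b).

**Corollary 3.2.** *For $n\ge n_0$, the bounds in the table of Section 1.3 hold. If also $k\le d^{1/20}$, the number of rounds needed for cost $O(nds\log\frac2s)$ is $\log\log(2N)\pm O(1)$.*

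*Proof.* Compare Theorems 2.4 and 3.1. If $nk\le d^{1/10}$, then $M=N=n$. If $k\le d^{1/20}$, then $M\ge N^{1/20}$. $\square$

We prove (a)–(c) here and (d) in the supplementary. Protocols are extended arbitrarily to inadmissible inputs.

**Reduction to two parties.** Let $W$ be a random variable that determines $U$. Suppose there are finitely many *types* $r$, with probabilities $p_r$. Given $W$, type $r$ specifies a distribution on vectors with $\|x\|\le1$ and $\|U^\top x\|_1\le\alpha_r\sqrt k$.

Consider a protocol between Alice, who holds $x$, and Bob, who holds $W$. Neither is told the type. For $x$ of type $r$, let $b_r$ be the expected communication. Let $v_r$ be the least MSE of an estimate of such an $x$ from Bob's view.

**Lemma 3.3.** *Suppose $\sum_rp_r\alpha_r\le1/4$, and let $g\le n$ be a positive integer with $g\max_r\alpha_r\le n/2$. An $R$-round DME protocol of cost $B$ yields an $R$-round two-party protocol with*
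$$\sum_rp_rb_r\le8gB/n,\qquad\sum_rp_rv_r\le8/g.$$

*Proof.* Form $m=\lfloor n/g\rfloor\ge n/(2g)$ groups of $g$ clients, and give any remaining clients zero. Given $W$, each group $j$ independently draws a type $r_j$ and a vector $x_j$, which all its members hold.

Let $E_j$ be the event $g\sum_{j'\ne j}\alpha_{r_{j'}}\le n/2$. It has probability at least $1/2$, and it implies that the input is admissible.

Let $\mathcal F$ consist of $W$, the types, the coins and the transcript. By the rectangle property, the $x_j$ are independent given $\mathcal F$. Therefore
$$g^2\sum_j\mathsf E\big[\mathbf 1_{E_j}\|x_j-\mathsf E[x_j|\mathcal F]\|^2\big]\le n,\qquad\sum_j\mathsf E[\mathbf 1_{E_j}\,\mathrm{cost}_j]\le B,$$
where $\mathrm{cost}_j$ counts the bits on the links of group $j$. For some $j$, the two summands are at most $2n/(g^2m)$ and $2B/m$.

Alice simulates this group. Bob simulates the server and the other groups, conditioned on $E_j$. The conditioning at most doubles both bounds. $\square$

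Below, $c=10^6$ and $n_0=4c$. We choose a parameter $\lambda$ with $1\le\lambda^2\le n/(2c)$ and set $g=\lceil c\lambda\rceil$. All $\alpha_r$ will be at most $\lambda/8$, so the conditions on $g$ hold.

**Proof of (a) and (b).** Let $K\in[k,d]$ be an integer and $\lambda=\sqrt{K/k}$. Consider the vectors with exactly one non-zero entry, equal to $\pm K^{-1/2}$, in each of $K$ blocks of length $\lfloor d/K\rfloor$. The Gilbert–Varshamov bound with relative distance $1/4$ gives a set $Z$ of them with pairwise squared distances at least $1/2$, with $|Z|\ge2$, and with $\log|Z|=\Omega(K\log(2d/K))$.

Let $W=U$ be Haar distributed. Type 1 has probability $1/\lambda$ and is $Uz/8$, for $z$ uniform on $Z$. Type 0 is $Ue_1/8$. We can take $\alpha_1=\lambda/8$ and $\alpha_0=1/8$.

Lemma 3.3 gives $v_1\le8/c$. So on type 1, Bob identifies $z$ with error probability at most $512v_1\le0.1$. Fano's inequality gives $b_1\ge0.4\log|Z|$.

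For (a), take $K=\lceil k\rceil$ and use $B\ge np_1b_1/(8g)$.

For (b), take $K=\min(d,\lfloor nk/(2c)\rfloor)=\Theta(Nk)$. Under both types, Alice's vector is uniform on the same sphere. With one round this implies $b_0=b_1$, so $B\ge nb_1/(8g)=\Omega(n\sqrt{kK}\log(2d/K))$. $\square$

**Input distribution for (c).** With several rounds, the server can try to find the rare dense vectors before asking for long messages. We hide them among vectors of intermediate densities.

Put $\lambda^2=M/(2c)$ and $\Phi=\lambda^{1/(2^R-1)}=\Theta(M^{\beta_R})$. By (a), we may assume that $\Phi\ge2$ and that $d$ is large. Then $R\le\log\log d$. For $1\le r\le R$, write $t=R-r$ and set
$$\lambda_r=\lambda\,2^t\,\Phi^{1-2^t},\qquad p_r=2^{-t-1}/\lambda_r.$$
Then $2\le\lambda_1\le\dots\le\lambda_R=\lambda$. Let $\lambda_0=1$, and let $p_0\ge1/2$ be the remaining probability. Substitution gives
$$\sum_rp_r\lambda_r\le2,\qquad p_{r-1}\lambda_r^2\ge\lambda\Phi/8\quad(1\le r\le R).\tag6$$

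Set $K_r=\lceil\lambda_r^2k\rceil\le d^{1/10}$, $w=\lceil d^{1/5}\rceil$ and $L=\lceil d^{1/6}\rceil$. Split $q=LK_Rw=o(\sqrt d)$ coordinates into $L$ *pools*, each consisting of $K_R$ blocks of length $w$.

A *$K$-pattern* $z\in\mathbb R^q$ is drawn as follows. Choose a uniform pool, and put $K^{-1/2}$ at an independent uniform position in each of its first $K$ blocks. Within a pool, this is the hard distribution of [1].

Let $W$ be a $d\times q$ matrix with independent $N(0,1/d)$ entries. Except with probability $2e^{-q/2}\le1/d$, its singular values lie within $2\sqrt{q/d}$ of 1 [15]. Call such a $W$ *regular*. Write its polar decomposition as $W=VH$, and complete the columns of $V$ to a basis $U$. For a $K_r$-pattern $z$,
$$\|U^\top Wz\|_1=\|Hz\|_1\le\sqrt{K_r}+2q/\sqrt d\le2\lambda_r\sqrt k.$$
Type $r$ is $x=Wz/16$. For irregular $W$, we use $x=0$ and $U=I$. By (6), Lemma 3.3 applies with $\alpha_r=\lambda_r/8$.

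The next lemma says that a short conversation does not reveal the type.

**Lemma 3.4.** *Let $z$ be a $K$-pattern, where $1\le K\le K_R$, and put $\eta=1/\log d$. Suppose Alice sends at most $a=\frac1{16}K\log w+1$ bits and Bob sends at most $T=d^{0.16}$ bits. Then the transcripts on $(Wz,W)$ and on $(Y,W)$ are within $4\eta$ in total variation, where $Y\sim\gamma=N(0,I/d)$ is independent of $W$.*

*Proof.* Fix the coins. Each transcript corresponds to a rectangle $\mathcal A\times\mathcal B$. Call it *large* if $\gamma(\mathcal A)\ge\eta2^{-a}$ and $\Pr[W\in\mathcal B]\ge\eta2^{-T}$. At most $2^a$ transcripts are consistent with a given $W$, and at most $2^T$ with a given $Y$. So on $(Y,W)$, the rectangle is large with probability at least $1-2\eta$.

Fix a large rectangle, and note that $\gamma(\mathcal A)\ge w^{-K/4}$. Define
$$\Lambda_l=\Pr[Wz\in\mathcal A\mid W,\text{ pool }l]\,/\,\gamma(\mathcal A).$$
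These $L$ variables are independent and non-negative, and have mean 1.

Let two independent patterns $z,z'$ in one pool agree in a fraction $\kappa$ of their $K$ blocks. Then $K\kappa\sim\mathrm{Bin}(K,1/w)$. Given the patterns, $Wz$ and $Wz'$ are $\kappa$-correlated Gaussian vectors. By Gaussian hypercontractivity [16], both lie in $\mathcal A$ with probability at most $\gamma(\mathcal A)^{2/(1+\kappa)}\le\gamma(\mathcal A)^{2-2\kappa}$. Hence
$$\mathsf E\Lambda_l^2\le\mathsf E\,w^{K\kappa/2}\le(1+w^{-1/2})^K\le e.$$

Let $\bar\Lambda$ be the average of the $\Lambda_l$. Chernoff's method, with $e^{-u}\le1-u+u^2/2$ for $u\ge0$, gives
$$\Pr[\bar\Lambda<1-\eta]\le e^{-L\eta^2/(2e)}\le\eta^22^{-T}\le\eta\Pr[W\in\mathcal B].$$
Therefore
$$\Pr[Wz\in\mathcal A,\,W\in\mathcal B]=\gamma(\mathcal A)\,\mathsf E[\bar\Lambda\mathbf 1_{W\in\mathcal B}]\ge(1-\eta)^2\gamma(\mathcal A)\Pr[W\in\mathcal B].$$
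Summing the deficits over all rectangles proves the lemma. $\square$

**Proof of (c).** By Lemma 3.3, it suffices to show that $\bar b:=\sum_rp_rb_r=\Omega(\lambda\Phi k\log d)$. We may assume $\bar b\le\lambda\Phi k\log d$. Write $\Pr_r$ for probability under type $r$, and put $a_r=\frac1{16}K_r\log w$.

First consider type $R$. Since $p_R=1/(2\lambda)$, we have $b_R\le2\lambda^3k\log d\le2d^{0.15}\log d$. So Bob sends more than $T$ bits with probability $o(1)$. Also $v_R\le16/c$, so his best estimate is within $1/64$ of $x$ with probability at least $0.9$.

Fix a regular $W$ and the coins. If the vectors of two patterns lie in one ball of radius $1/64$, then $\|z-z'\|\le1$, so the patterns agree in at least half their blocks. Such a ball therefore contains $x$ with probability at most $2^{K_R}w^{-K_R/2}\le w^{-K_R/4}$. There are at most $2^{a_R}=w^{K_R/16}$ transcripts in which Alice sends at most $a_R$ bits. So the probability that she sends this few bits and the estimate is accurate is $o(1)$.

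Thus, with probability at least $0.8$, Alice sends more than $a_R$ bits and Bob sends at most $T$.

Let $J_r$ be the event that both of the following hold:

- In the first $r-1$ rounds, Alice sends at most $a_{r-1}$ bits and Bob sends at most $T$ bits.
- Alice's total after her $r$-th message exceeds $a_r$.

Considering the first $r$ at which her total exceeds $a_r$, we get $\sum_r\Pr_R[J_r]\ge0.8$.

The event $J_r$ can be decided with $a_{r-1}+1$ bits from Alice and $T$ bits from Bob. They run $r-1$ rounds, stopping if a limit would be exceeded, and Alice then announces whether the second condition holds. Lemma 3.4 applies to this protocol with both $K=K_{r-1}$ and $K=K_R$. Allowing for irregular $W$,
$$\big|\Pr\nolimits_{r-1}[J_r]-\Pr\nolimits_R[J_r]\big|\le8\eta+2/d.$$
Since $R\le\log\log d$, it follows that $\sum_r\Pr_{r-1}[J_r]\ge1/2$. Finally, (6) gives
$$\bar b\ge\sum_{r=1}^Rp_{r-1}\,a_r\Pr\nolimits_{r-1}[J_r]\ge\frac{\lambda\Phi k\log w}{256}.\qquad\square$$

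## References

[1] Z. Huang, Z. Huang, Y. Wang, K. Yi. Optimal sparsity-sensitive bounds for distributed mean estimation. NeurIPS, 2019.

[2] A. T. Suresh, F. X. Yu, S. Kumar, H. B. McMahan. Distributed mean estimation with limited communication. ICML, 2017.

[3] H. Wang et al. ATOMO: Communication-efficient learning via atomic sparsification. NeurIPS, 2018.

[4] Y. Fan, F. Ye, R. W. Yeung. Lossy compression for sparse aggregation. arXiv:2606.30425, 2026.

[5] E. Candès, T. Tao. Near-optimal signal recovery from random projections: Universal encoding strategies? IEEE Trans. Inf. Theory, 2006.

[6] D. Malioutov, S. Sanghavi, A. Willsky. Sequential compressed sensing. IEEE J. Sel. Top. Signal Process., 2010.

[7] S. Gleichman, Y. Eldar. Blind compressed sensing. IEEE Trans. Inf. Theory, 2011.

[8] P. Davies et al. New bounds for distributed mean estimation and variance reduction. arXiv:2002.09268, 2020.

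[9] P. Mayekar, A. T. Suresh, H. Tyagi. Wyner-Ziv estimators: Efficient distributed mean estimation with side information. arXiv:2011.12160, 2020.

[10] J. Acharya, C. Canonne, Z. Sun, H. Tyagi. The role of interactivity in structured estimation. arXiv:2203.06870, 2022.

[11] B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.

[12] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res., 2015.

[13] Z. Zukerman, B. Hamoud, K. Y. Levy. Beyond communication overhead: A multilevel Monte Carlo approach for mitigating compression bias in distributed learning. ICML, 2025.

[14] P. Boufounos. Universal rate-efficient scalar quantization. IEEE Trans. Inf. Theory, 2012.

[15] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.

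[16] E. Nelson. The free Markoff field. J. Funct. Anal., 1973.

[17] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[18] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. Bernoulli, 1995.

[19] K. Atkinson, W. Han. Spherical Harmonics and Approximations on the Unit Sphere. Springer, 2012.

[20] W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. PNAS, 1992.

# Supplementary

## A Missing Proofs

### A.1 Proof of Lemma 2.1

Let $t=\langle g,x-y\rangle/(8\delta)$. Averaging over $\zeta$ gives $\Pr[\chi(x)\ne\chi(y)]=\mathsf E\,\mathrm{dist}(t,2\mathbb Z)$. If $\|x-y\|\le\delta$, this is at most $\mathsf E|t|\le1/8$. If $\|x-y\|\ge8\delta$, it is at least
$$\mathsf E(1-\cos\pi t)/\pi\ge(1-e^{-\pi^2/2})/\pi>1/4.$$
By Hoeffding's inequality, each such list point falls on the wrong side of $3m/16$ with probability at most $e^{-m/128}\le\eta2^{-h}$. A union bound finishes the proof. $\square$

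### A.2 Proof of Lemma 2.2

The value $G=\Gamma_j(Q)/4$ satisfies $\tau_j<\sigma(G/Q)/\sqrt G$. For any $u\ge0$, the $\tau_j$ smaller than $u$ sum to at most $2u$. Thus
$$\sum_j\tau_j\Gamma_j(Q)\le8\sum_{G\in\mathbb G}\sqrt G\,\sigma(G/Q)=8\sqrt Q\sum_{K\in\mathbb G/Q}\sqrt K\,\sigma(K).$$
In the last sum, the terms with $K<1$ contribute at most $2\rho$.

Let $z^*(t)$ be the $(\lfloor t\rfloor+1)$-th largest magnitude in $z$, or zero if $t\ge d$. This function is non-increasing and has integral $\|z\|_1$. For $K\ge1$, cutting the tail at the points $K'\in\mathbb G/Q$ gives $\sigma(K)\le\sum_{K'\ge K}2\sqrt{K'}z^*(K')$. Hence
$$\sum_{K\ge1}\sqrt K\sigma(K)\le4\sum_{K'}K'z^*(K')\le\frac{16}3\sum_{K'}\int_{K'/4}^{K'}z^*=\frac{16}3\|z\|_1.$$
Since $2^{-j}=\sqrt k\,\tau_j$, the lemma follows. $\square$

### A.3 Proof of Corollary 2.5

If $n<1/s$, apply Theorem 2.4 with sparseness 1 and $U=I$. This costs $O(nd)=O(d^2)$ bits.

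Otherwise $D\ge d$. Whatever basis $V$ the server uses, the protocol is unbiased, and (2) and (5) hold with $z=V^\top x$. Write $F_1(V)=\sum_i\|V^\top X_i\|_1$. It suffices to find in round one, using independent randomness, a basis $\hat U$ with $\mathsf EF_1(\hat U)=O(n\sqrt k)$.

Let $\mathcal U$ be a $\sqrt s$-net of the orthogonal group in operator norm, with $\ln|\mathcal U|\le h:=d^2\ln(1+2/\sqrt s)$. Let $\tilde X_i$ be the point nearest to $X_i$ in a $\rho_i\sqrt s$-net of the ball of radius $\rho_i$. Client $i$ sends $\tilde X_i$ with probability $q_i=\min(1,\rho_ih/(n\sqrt s))$. The expected cost is $O(hs^{-1/2}d\log(2/s))$, which is the additive term claimed.

Put $f(V)=\sum_i\|V^\top\tilde X_i\|_1$. Then $|f-F_1|\le3n\sqrt k$ and $\min_{\mathcal U}f=O(n\sqrt k)$. The server chooses $\hat U\in\mathcal U$ to minimize the unbiased estimate
$$\hat f(V)=\sum_{i\text{ sent}}\|V^\top\tilde X_i\|_1/q_i.$$
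Each random summand $Y$ lies in $[0,b]$, where $b=n\sqrt k/h$, so $\mathsf Ee^{-Y/b}\le e^{-\mathsf EY/(2b)}$. Deterministic summands satisfy this inequality too. Thus $\mathsf Ee^{(f(V)/2-\hat f(V))/b}\le1$ for every $V$, and so $\mathsf E\max_{\mathcal U}(f/2-\hat f)\le bh$. It follows that $\mathsf Ef(\hat U)\le2\min_{\mathcal U}f+2n\sqrt k$. $\square$

### A.4 Proof of Theorem 3.1(d)

The inputs used for (a) are locally admissible, so we may assume that $s$ is below a small constant. Put $w=\lceil s^{-1/2}\rceil$, and fix an integer $K\in[k,ks^{-1/40}]$. Then $Kw\le2ds^{19/40}$, which is a small fraction of $d$.

**Input distribution.** Let $\theta\in[-\frac12,\frac12]^{Kw}$. Draw $\xi\in\{0,\pm1\}^{Kw}$ with one non-zero entry in each of $K$ independent blocks of length $w$. Position $l$ and sign $\pm$ are chosen with probability $(1\pm\theta_l)/(2w)$.

Let $U$ be Haar distributed, with first column $u_0$ and next $Kw$ columns $V$. Each client draws its own $\xi$ and holds
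$$x=\tfrac12\big(\sqrt{1-k/K}\,u_0+\sqrt{k/K}\,Vv\big),\qquad v=\xi/\sqrt K.$$
This input is locally admissible, and $x$ is uniform on the sphere of radius $1/2$. So the law of the length $\ell_i$ of client $i$'s message depends on neither $K$ nor $\theta$.

**Fisher information.** We follow the approach of [17]. Since $\mathsf E\xi=\theta/w$, the estimator $\hat\theta=(2wK/\sqrt k)V^\top\hat S/n$ satisfies
$$\mathsf E\|\hat\theta-\theta\|^2\le\frac{8(Kw)^2}{nk}+\frac{2w^2K}n\le\frac{10(Kw)^2}{nk}.$$
Let $I(\theta)$ be the Fisher information of the server's view. By the van Trees inequality [18], with prior density $2\cos^2(\pi\theta_l)$ in each coordinate, the worst-case risk is at least $(Kw)^2/(\sup_\theta\operatorname{tr}I(\theta)+4\pi^2Kw)$. Since $nk\ge d$, we get $\sup_\theta\operatorname{tr}I(\theta)\ge nk/20$.

Given $U$ and the coins, the messages are independent. Client $i$ contributes to $\operatorname{tr}I(\theta)$ the expected squared norm of the posterior mean of the score, whose entries are $\xi_l/(1+\theta_l\xi_l)$.

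Draw $\xi,\xi'$ independently from the posterior given $U$, the coins and this client's message. Let $\kappa_i$ be the fraction of blocks in which their positions agree. Their scores have inner product at most $4K\kappa_i$. Therefore
$$\sup_\theta\sum_i\mathsf E\kappa_i\ge\frac{nk}{80K}.\tag7$$

**Short messages give little overlap.** Put $a=\frac1{16}K\log w$ and $\epsilon=w^{-1/16}$. We claim that for every $\theta$,
$$\mathsf E\kappa_i\le\Pr[\ell_i>a]+O(\epsilon).\tag8$$

Fix $u_0$ and the coins, and let $\mu$ be the uniform measure on the unit sphere of $u_0^\perp$. Each message corresponds to a set $\mathcal A$ of values of $Vv$. Write $\mu_V(\mathcal A)=\Pr[Vv\in\mathcal A\mid V]$. Call an outcome *typical* if
$$\ell_i\le a,\qquad\mu(\mathcal A)\ge\epsilon2^{-a},\qquad\mu_V(\mathcal A)\ge\epsilon\mu(\mathcal A).$$
Atypical outcomes have probability at most $\Pr[\ell_i>a]+2\epsilon$. Since $\epsilon2^{-a}\ge w^{-K/8}$, Bayes' rule gives
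$$\Pr[\text{typical},\ \kappa_i>w^{-1/2}]\le\sum_{\mathcal A:\,\mu(\mathcal A)\ge w^{-K/8}}\frac{\mathsf E\big[\mathbf 1_{\kappa>w^{-1/2}}\Pr_V[Vv,Vv'\in\mathcal A]\big]}{\epsilon\,\mu(\mathcal A)}.\tag9$$
On the right, $\xi$ and $\xi'$ are independent unconditioned draws. Their overlap $\kappa$ satisfies $K\kappa\sim\mathrm{Bin}(K,1/w)$.

Expand $\mathbf 1_{\mathcal A}=\sum_mf_m$ in spherical harmonics, and let $\nu=\langle v,v'\rangle$, so that $|\nu|\le\kappa$. The Funk–Hecke and Laplace formulas [19] give
$$\Pr\nolimits_V[Vv,Vv'\in\mathcal A]=\sum_m\|f_m\|_2^2\;\mathsf E_t\big(\nu+\mathrm i\sqrt{1-\nu^2}\,t\big)^m,$$
where $t$ is one coordinate of a uniform unit vector in $\mathbb R^{d-2}$. The complex number in parentheses has modulus $r\le\min(1,\kappa+|t|)$. Beckner's inequality [20] states that $\sum_mr^m\|f_m\|_2^2\le\|\mathbf 1_{\mathcal A}\|_{1+r}^2$, and this is at most $\mu(\mathcal A)^{2-2r}$. Hence
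$$\Pr\nolimits_V[Vv,Vv'\in\mathcal A]\le\mu(\mathcal A)^2\,w^{K\kappa/4}\,\mathsf E_tw^{K|t|/4}.$$

We have $\mathsf Ee^{ut}\le e^{u^2/(2(d-2))}$ and $Kw\le d-2$. So the last factor is at most $2e^{K/\sqrt w}$, which is at most $2e^{K\kappa}$ when $\kappa>w^{-1/2}$. For $m>K/\sqrt w$, we also have $\Pr[K\kappa=m]\le(eK/(mw))^m\le(e/\sqrt w)^m$. Thus (9) is at most
$$\frac2\epsilon\sum_{m\ge1}(e^2w^{-1/4})^m=O(w^{-3/16}).$$
Averaging over $u_0$ and the coins proves (8).

**Summing over scales.** We have $\epsilon\le s^{1/32}$ and $k/K\ge s^{1/40}$. For small $s$, (7) and (8) therefore give
$$\sum_i\Pr\big[\ell_i>\tfrac1{16}K\log w\big]\ge\frac{nk}{160K}.$$
The laws of the $\ell_i$ are the same for all $K$, so these bounds can be added:
$$\sum_i\mathsf E\ell_i\ge\frac{\log w}{16}\sum_{k\le K\le ks^{-1/40}}\frac{nk}{160K}=\Omega\Big(nk\log^2\frac1s\Big).\qquad\square$$
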